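# Moment Selection versus Reweighting: Sharp Bounds in Approximate Moment Condition Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Armstrong and Kolesár (2021) obtain near-optimal confidence intervals (CIs) for a scalar parameter under local misspecification by changing the GMM weighting matrix. We determine how much this can gain over discarding some restrictions and weighting the rest conventionally, when both CIs allow for worst-case bias. In the Gaussian limiting experiment, suppose that each component of the misspecification has its own bound. Then the optimally weighted 95% CI is at least 83.7% as long as the CI for the best fixed subset. No valid confidence set has expected length below 70.5% of that CI's length, even under correct specification. These constants hold in every dimension and, up to rounding, cannot be improved. For any norm bound that is invariant to sign changes, we find the exact worst-case gain in mean squared error, which is governed by the distance from the norm ball to a box. Under $\ell_p$ bounds on $d$ components, the worst-case gain in CI length is of order $d^{1/p}$.

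## 1 Introduction

A researcher who doubts some of a model's moment conditions can respond in two ways. The traditional response is to discard the doubtful conditions and apply the efficient generalized method of moments (GMM) to the rest. Armstrong and Kolesár (2021, hereafter AK) propose to reweight them instead. In their leading specification, the population moments satisfy

$$g(\theta_0)=B\gamma/\sqrt n,\qquad \|\gamma\|\le M,$$

with the $\ell_2$ or $\ell_\infty$ norm. They widen the confidence interval (CI) to allow for worst-case bias, and choose the weighting matrix that makes it shortest. They prove that no valid 95% CI has asymptotic expected length below 71.7% of theirs, even when the model is correct. In their application, reweighting shortens CIs by a factor of up to 3.4 relative to the conventional estimator that uses all the moments.

This leaves open whether the new weighting matrix is needed. Can AK's near-optimality theorem be strengthened so that the CI is centered at an ordinary efficient GMM estimator for some submodel? We call such estimators *selection estimators*. The answer is not obvious, because efficient weighting of highly correlated moments can amplify small violations without limit.

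We show that the answer is yes under $\ell_\infty$ bounds, and we find the exact price. The following efficiencies hold in AK's limiting experiment for every number of moments, every full-rank Jacobian and covariance matrix, and every $B$ and $M$. The subset may depend on these quantities, on the scalar target and on the criterion. It does not depend on the realized moments.

| Criterion | Benchmark | Worst-case efficiency of the best subset |
|---|---|---|
| Root mean squared error | Optimal weighting | $1/\sqrt2\approx70.7\%$ |
| Excess length of a one-sided CI | Optimal weighting | $1-\tfrac12e^{-3/2}\approx88.8\%$ |
| Length of a two-sided 95% CI | Optimal weighting | $83.7\%$ |
| Length of a two-sided 95% CI | Best valid confidence set at $\gamma=0$ | $70.5\%$ |

The bounds rest on a representation. Under $\ell_\infty$ bounds and with $m$ overidentifying restrictions, every optimally weighted estimator is an average of at most $m+1$ selection estimators. Their worst-case biases do not cancel, and the covariance of any two is at least the smaller of their variances. Reweighting is therefore most valuable when the covariances equal this lower bound, as they do in a sequence of Hausman (1978) comparisons. That case can be solved exactly, and it shows that each entry in the table is sharp.

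For other norms the answer changes. Suppose the norm is invariant to sign changes, and its unit ball must be inflated by a factor $A$ to contain its bounding box. Then the worst-case ratio of mean squared errors is exactly $1+A^2$, and that of 95% CI lengths lies between $A$ and $1.26A$. For the $\ell_p$ norm on $d$ components, $A=d^{1/p}$. Large gains over a fixed subset thus require that the bounds on different components interact.

Our paper builds on the optimality theory of Sacks and Ylvisaker (1978), Donoho (1994) and Armstrong and Kolesár (2018). Bonhomme and Weidner (2022) also optimize weights under misspecification, while DiTraglia (2016) selects moments by estimated risk. Armstrong, Kline and Sun (2023) study adaptation to an unknown bias bound. Andrews, Chen and Tecchio (2025) characterize the range of estimates that reweighting can produce. We know of no earlier dimension-free comparison of selection and reweighting that allows correlated moments.

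Three earlier ideas are close to our arguments. The factor of two between keeping or dropping a coordinate and shrinking it is classical for hyperrectangles with independent noise (Donoho, Liu and MacGibbon, 1990). Least squares is known to be an average of exactly identified solutions (Ben-Tal and Teboulle, 1990), and Dereziński and Warmuth (2017) give the sharp loss from using one of them. Theirs is a noiseless counterpart of our $\ell_2$ bound. Finally, we use the sign-constrained refitting step of Brinkmann et al. (2017) and Chzhen, Hebiri and Salmon (2019), which we iterate as in the usual proof of Carathéodory's theorem.

Section 2 gives the setup. Section 3 constructs the representation. Section 4 presents the efficiency bounds and carries the two-sided $\ell_\infty$ bounds over to the GMM model. Section 5 discusses applications. Proofs are in the appendices.

## 2 Robust CIs and selection estimators

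### 2.1 Limiting experiment

Except in Section 4.4, we work in AK's limiting experiment

$$Y=-\Gamma\theta+B\gamma+\Sigma^{1/2}\varepsilon,\qquad \varepsilon\sim\mathcal N(0,I),\qquad \theta\in\mathbb R^{d_\theta},\quad \|\gamma\|\le M. \tag{1}$$

The $d_g\times d_\theta$ matrix $\Gamma$ has full column rank, $\Sigma$ is positive definite, and $0<M<\infty$. The matrix $B$ is arbitrary, with columns $B_1,\dots,B_{d_\gamma}$. The target is a scalar $H\theta$ with $H\ne0$. Let $m=d_g-d_\theta$.

GMM estimators correspond to linear estimators $k'Y$ whose sensitivity $k$ lies in $\mathcal K=\{k:k'\Gamma=-H\}$. Writing $\|\cdot\|_*$ for the dual norm, their worst-case bias, variance and standard deviation are

$$b(k)=M\|B'k\|_*,\qquad v(k)=k'\Sigma k,\qquad s(k)=\sqrt{v(k)}.$$

Fix $\alpha\in(0,1/2)$, and abbreviate the normal quantiles as $a=z_{1-\alpha}$ and $z=z_{1-\alpha/2}$. Let $\chi(b,s)$ be the $1-\alpha$ quantile of $|\mathcal N(b,s^2)|$. Then $k'Y\pm\chi(b(k),s(k))$ is a valid CI, and

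$$b+as\le\chi(b,s)\le b+zs. \tag{2}$$

A *criterion* is a continuous function $L$ on $\mathbb R_+^2$ that is homogeneous of degree one and strictly increasing in each argument. We write $L(k)=L(b(k),s(k))$. We focus on three criteria:

- the half-length $\chi(b,s)$;
- the worst-case root mean squared error, $\operatorname{RMSE}(b,s)=\sqrt{b^2+s^2}$;
- the worst-case $\beta$ quantile of excess length of a one-sided CI, $2b+(a+z_\beta)s$, where $\beta>\alpha$.

AK's optimal weighting minimizes $L(k)$ over $\mathcal K$.

We also use a more demanding benchmark. Among all confidence sets with coverage $1-\alpha$ throughout (1), the smallest expected length at $\gamma=0$ and a given $\theta$ is $2\chi_0$, where

$$\chi_0=\int_0^\infty\rho(\delta)\phi(\delta-a)\,d\delta,\qquad \rho(\delta)=\sup\{H\theta:-\Gamma\theta\in D_\delta\}, \tag{3}$$

and $D_\delta=\{B\gamma+\Sigma^{1/2}u:\|\gamma\|\le M,\ \|u\|_2\le\delta\}$. See Armstrong and Kolesár (2018, Corollary 3.3) and AK (Section 4.1). For $\delta>0$, the set $D_\delta$ is the unit ball of a norm whose dual is $b(k)+\delta s(k)$. The Hahn–Banach theorem therefore gives

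$$\rho(\delta)=\min_{k\in\mathcal K}\{b(k)+\delta s(k)\}. \tag{4}$$

### 2.2 Selection estimators

For $S\subseteq\{1,\dots,d_\gamma\}$, consider the submodel that leaves $\gamma_j$ unrestricted for $j\in S$ and sets the other components to zero. Throughout, $S$ ranges over the sets for which $X_S=(\Gamma,B_S)$ has full column rank. The efficient estimator in this submodel has sensitivity

$$k_S=\operatorname*{argmin}\{v(k):k\in\mathcal K,\ B_S'k=0\}=-\Sigma^{-1}X_S(X_S'\Sigma^{-1}X_S)^{-1}(H,0)'. \tag{5}$$

We call $k_S'Y$ a selection estimator. If $B$ is diagonal, it is efficient GMM after dropping the moments in $S$. Its bias and CI are always computed under the full model (1), so validity does not require the submodel to be correct.

## 3 Practical implementation

Suppose the norm is $\ell_\infty$, so that $b(k)=M\sum_j|B_j'k|$. Unequal bounds on the components of $\gamma$ can be absorbed into $B$. For $k\in\mathcal K$, let $Z(k)=\{j:B_j'k=0\}$, and define the polyhedron

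$$P(k)=\{l\in\mathcal K:\ B_j'l=0\text{ for }j\in Z(k),\ \ (B_j'k)(B_j'l)\ge0\text{ for all }j\}.$$

Start from any $k_0=k\in\mathcal K$, such as AK's optimal sensitivity. For $i=0,1,\dots$, proceed as follows.

1. Compute the minimizer $l_i$ of $v$ over $P(k_i)$, and set $\Delta_i=k_i-l_i$.
2. If $k_i+t\Delta_i\in P(k_i)$ for all $t\ge0$, set $I=i$ and stop.
3. Otherwise, let $t_i$ be the largest $t$ for which $k_i+t\Delta_i\in P(k_i)$, and set $k_{i+1}=k_i+t_i\Delta_i$.

Each round requires one convex quadratic program. At the end, report the $l_i$ with the smallest value of the criterion.

**Theorem 3.1.** *Suppose the norm is $\ell_\infty$, and let $k\in\mathcal K$. The algorithm stops with $I\le\min\{m,d_\gamma\}$, and each $l_i$ equals $k_S$ for some $S$. There are positive weights $\mu_0,\dots,\mu_I$ summing to one such that, with $\bar k=\sum_i\mu_il_i$:*

*(i) $b(\bar k)=\sum_i\mu_ib(l_i)\le b(k)$;*

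*(ii) $v(\bar k)\le v(k)$, with strict inequality unless $\bar k=k$;*

*(iii) $l_i'\Sigma l_j\ge v(l_i)$ whenever $i\le j$.*

*In particular, $k=\bar k$ if $k$ minimizes any criterion.*

**Remark 3.1.** A simpler procedure would apply efficient weights to all the moments that $k$ uses. This can be arbitrarily bad. Let $|\gamma_j|\le1$, take $\eta>0$ small, and consider

$$Y_1=\theta+\gamma_1+\varepsilon_1+\varepsilon_2,\qquad Y_2=\theta+(1+\eta-\eta^2/2)\gamma_2+\varepsilon_1+(1-\eta)\varepsilon_2.$$

The sensitivity $(1-w,w)'$ has variance $1+(1-\eta w)^2$. The choice $w=1/2$ minimizes $b+v/2$, and its bias and variance are bounded in $\eta$. Efficient GMM on both moments takes $w=1/\eta$, and has bias of order $1/\eta$.

## 4 Efficiency bounds

### 4.1 The least favorable covariance structure

We first describe the most that reweighting can achieve, given the biases and standard deviations of the selection estimators. For a nonempty compact set $Q\subset\mathbb R_+^2$, define

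$$G_Q(t)=\min_{(b,s)\in Q}(b+ts^2),\qquad F_Q(\tau)=\frac1\tau\int_0^\tau G_Q(t)\,dt,$$

$$\mathcal R(Q)=\{(b,s)\in\mathbb R_+^2:\ b+\tau s^2/2\ge F_Q(\tau)\text{ for all }\tau>0\}.$$

Given $0\le b_1<\dots<b_d$ and $s_1>\dots>s_d>0$, define the *nested model*

$$Y_j=\theta+b_j\gamma_j+W(s_j^2),\qquad|\gamma_j|\le1,\qquad j=1,\dots,d, \tag{6}$$

where $W$ is a standard Brownian motion and the target is $\theta$. Each $Y_j$ is more precise and less robust than its predecessors. Its covariance with each of them equals its own variance.

**Theorem 4.1.** *Suppose the norm is $\ell_\infty$.*

*(i) For any $k\in\mathcal K$, let $Q=\{(b(l_i),s(l_i)):i\le I\}$ be the pairs produced by the algorithm. Then $(b(k),s(k))\in\mathcal R(Q)$. The same therefore holds when $Q$ consists of the pairs of all selection estimators.*

*(ii) In the nested model, the pairs of the selection estimators form the set $Q=\{(b_j,s_j):j\le d\}$. For every $(b,s)\in\mathcal R(Q)$, some $k\in\mathcal K$ has $b(k)\le b$ and $s(k)\le s$.*

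### 4.2 Sharp constants under $\ell_\infty$ bounds

For a criterion $L$, let $Q_L=\{(b,s):L(b,s)=1\}$ and $\mathcal R_L=\mathcal R(Q_L)$. Define

$$\kappa(L)=\min_{(b,s)\in\mathcal R_L}L(b,s),\qquad \kappa_0=\int_0^\infty\min_{(b,s)\in\mathcal R_\chi}(b+\delta s)\,\phi(\delta-a)\,d\delta.$$

Our main result identifies these as the worst-case efficiencies of selection.

**Theorem 4.2.** *Suppose the norm is $\ell_\infty$, and let $L$ be a criterion. Taking infima over all dimensions and all $(H,\Gamma,\Sigma,B,M)$ in (1),*

$$\inf\frac{\min_{k\in\mathcal K}L(k)}{\min_SL(k_S)}=\kappa(L),\qquad\qquad \inf\frac{\chi_0}{\min_S\chi(k_S)}=\kappa_0.$$

*From any starting point $k$, the algorithm of Section 3 gives $\min_iL(l_i)\le L(k)/\kappa(L)$. The constants take the following values.*

*(i) For root mean squared error, $\kappa(L)=1/\sqrt2$.*

*(ii) For one-sided excess length, $\kappa(L)=1-\tfrac12e^{-3/2}$, whatever $\alpha$ and $\beta$.*

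*(iii) For $\alpha=0.05$, $0.8370\le\kappa(\chi)\le0.8374$ and $0.7050\le\kappa_0\le0.7052$.*

The first equality bounds the gain from reweighting. The second is a version of AK's near-optimality theorem that needs no change to the weighting matrix. Both infima are approached by nested models in which all selection estimators perform equally well.

**Remark 4.1.** The closeness of $\kappa_0$ to AK's 71.7% is a comparison of guarantees. AK describe their bound as sharp, with equality when $\rho(\delta)$ is proportional to $\min\{\delta/z,1\}$. This is the limit of the nested model with pairs $(0,1/z)$ and $(1,\eta)$ as $\eta\to0$. In that limit, however, it is the *selection* CI, of half-length one, that has efficiency 71.7%. The weights $(3/4,1/4)$ give a half-length of about $0.885$. The gain from reweighting should therefore be read from $\kappa(\chi)$.

### 4.3 Other norms

A norm is *absolute* if $\|\gamma\|$ is unchanged when any component of $\gamma$ changes sign. For such a norm, let $e_j$ denote the $j$th unit vector and put

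$$r_j=1/\|e_j\|,\qquad A=\|(r_1,\dots,r_{d_\gamma})'\|.$$

The smallest coordinate box containing the unit ball has half-widths $r_j$, and $A$ is the norm of its corners. Let $\psi(\delta)=\delta$ for $\delta\le1/2$, and $\psi(\delta)=1-\tfrac12e^{1/2-2\delta^2}$ for $\delta\ge1/2$.

**Theorem 4.3.** *Fix an absolute norm on $\mathbb R^{d_\gamma}$. Taking suprema over all models (1) with this norm,*

$$\sup\frac{\min_S\operatorname{RMSE}(k_S)^2}{\min_{k\in\mathcal K}\operatorname{RMSE}(k)^2}=1+A^2,\qquad\qquad A\le\sup\frac{\min_S\chi(k_S)}{\min_{k\in\mathcal K}\chi(k)}\le\frac{A}{\psi(aA/z)}.$$

*For the $\ell_p$ norm with $1\le p<\infty$, $A=d_\gamma^{1/p}$. In any such model with $m$ overidentifying restrictions, both upper bounds also hold with $A$ replaced by $\min\{d_\gamma,m+1\}^{1/p}$.*

At the 95% level, $1/\psi(aA/z)<1.26$, and this factor tends to one as $A\to\infty$. So within a family of absolute norms, fixed subsets have efficiency bounded away from zero if and only if $A$ is bounded. In particular, Theorem 4.2 has no dimension-free analog for $\ell_2$.

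The lower bounds in Theorem 4.3 concern subsets that do not depend on $Y$. The next result shows that this restriction is necessary. Given $k^*\in\mathcal K$, let $\hat S$ minimize $|(k_S-k^*)'Y|$.

**Proposition 4.1.** *For any absolute norm and any $k^*\in\mathcal K$, the estimator $k_{\hat S}'Y$ has worst-case root mean squared error at most $(2+\sqrt2)\operatorname{RMSE}(k^*)$. The CI*

$$k_{\hat S}'Y\pm\{\chi(k^*)+|(k_{\hat S}-k^*)'Y|\}$$

*is valid. If $z_{1-\alpha}\ge1$, its expected half-length is at most $(2+\sqrt2)\chi(k^*)$ at every parameter value.*

This rule only marks the scope of Theorem 4.3. Its CI contains the one based on $k^*$, so we do not propose it for use.

### 4.4 Asymptotic efficiency

Now let $w_1,\dots,w_n$ be i.i.d. with distribution $P$, let $\hat g(\theta)=n^{-1}\sum_ig(w_i,\theta)$, and let $h(\theta)$ be the target. The dimensions, $B$ and $M$ are fixed. We require coverage over a set $\mathcal P_n$ of pairs $(\theta,P)$, each satisfying $E_Pg(w_i,\theta)=B\gamma/\sqrt n$ for some $\|\gamma\|_\infty\le M$.

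**Assumption 4.1.** The following hold uniformly over $\mathcal P_n$.

(a) The triple $\xi=(H,\Gamma,\Sigma)$, where $\Sigma=\operatorname{var}_Pg(w_i,\theta)$, lies in a fixed compact set $\Xi$ whose elements satisfy the conditions of Section 2.1. For some $\nu>0$, $E_P\|g(w_i,\theta)\|_2^{2+\nu}$ is bounded.

(b) An initial estimator satisfies $\hat\theta-\theta=O_P(n^{-1/2})$, and

$$\hat g(\hat\theta)-\hat g(\theta)=\Gamma(\hat\theta-\theta)+o_P(n^{-1/2}),\qquad h(\hat\theta)-h(\theta)=H(\hat\theta-\theta)+o_P(n^{-1/2}).$$

(c) Estimators $\hat\xi$ and $\tilde\xi$ are consistent for $\xi$, and $\tilde\xi$ uses only the first $n_0=o(n)$ observations.

The pilot estimate $\tilde\xi$ keeps near-ties between subsets from distorting coverage. Let $\sigma_{\min}(X)=\min_{\|u\|_2=1}\|Xu\|_2$. Choose $\tilde S$ to minimize $\chi(k_S)$, evaluated at $\tilde\xi$, subject to $\sigma_{\min}(\tilde\Gamma,B_S)\ge\eta$. Let $\hat k$ be $k_{\tilde S}$ evaluated at $\hat\xi$, and set

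$$\hat h=h(\hat\theta)+\hat k'\hat g(\hat\theta),\qquad\hat\chi=\chi\Big(b(\hat k),\sqrt{\hat k'\hat\Sigma\hat k}\Big).$$

Report $\hat h\pm\hat\chi/\sqrt n$, or the real line if this is undefined.

**Theorem 4.4.** *Under Assumption 4.1, for every $\epsilon>0$ there is an $\eta_0>0$ with the following property. For each fixed $\eta\in(0,\eta_0]$, the CI has asymptotic coverage at least $1-\alpha$, and*

$$\hat\chi\le T(\xi)+\epsilon,\qquad T(\xi)=\min\Big\{\frac{\min_{k\in\mathcal K}\chi(k)}{\kappa(\chi)},\ \frac{\chi_0}{\kappa_0}\Big\},$$

*with probability tending to one. Both statements hold uniformly over $\mathcal P_n$.*

Under the conditions of AK's Theorem 4.1, $2\chi_0$ is a lower bound on the asymptotic expected length, scaled by $\sqrt n$, of any valid CI at a correctly specified distribution. The efficiency guarantee $\kappa_0$ thus carries over to the GMM model, up to an arbitrarily small loss.

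## 5 Applications

### 5.1 Choice of controls and instruments

A regression with fixed regressors and i.i.d. normal errors of known variance is itself an instance of (1). The columns of $B$ are the optional controls, and a selection estimator is ordinary least squares with a subset of them included. Suppose each of their coefficients has its own bound. Then some such regression has worst-case mean squared error at most twice the minimax linear risk. Some such regression also gives a 95% CI less than 1.2 times as long as the optimally weighted one. These statements hold in finite samples, however numerous or collinear the controls are.

In AK's instrumental variables model, $\gamma_j$ is the direct effect of instrument $j$ on the outcome. A selection estimator is then efficient GMM with the instruments in $S$ included as controls.

### 5.2 Automobile demand

AK's application has 31 moments and 17 parameters, so $m=14$. In each of their $\ell_\infty$ specifications, the optimal one-step estimate is therefore an average of at most 15 one-step selection estimates. One of these has a 95% CI less than 1.2 times as long as the reported one. For their $\ell_2$ specifications, Theorem 4.3 bounds the corresponding ratio for the best subset by 3.88. These figures follow from the theorems alone; we have not re-estimated the model.

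## Appendix A Representation and extremal models

### A.1 Proof of Theorem 3.1

*Each $l_i$ is a selection sensitivity.* The set $P(k_i)$ is closed, convex and nonempty, so $l_i$ exists, is unique, and satisfies

$$l_i'\Sigma(l-l_i)\ge0\qquad\text{for all }l\in P(k_i). \tag{7}$$

For $l\in\mathcal K$, let $\mathcal A(l)=\{y\in\mathcal K:B_j'y=0\text{ for }j\in Z(l)\}$. The sign constraints with $j\notin Z(l_i)$ are slack at $l_i$. Hence $l_i$ minimizes $v$ over $\mathcal A(l_i)$ locally, and so globally by convexity.

Choose $S\subseteq Z(l_i)$ so that the columns of $(\Gamma,B_S)$ form a basis for the column space of $(\Gamma,B_{Z(l_i)})$. The feasible set in (5) and $\mathcal A(l_i)$ are translates of the same subspace, and both contain $l_i$. They therefore coincide, and $l_i=k_S$.

*Termination.* Suppose the algorithm does not stop at round $i$. The direction $\Delta_i$ preserves the equality constraints of $P(k_i)$, and the constraints with $j\notin Z(k_i)$ are slack at $k_i$. Thus $0<t_i<\infty$, and one of these constraints binds at $k_{i+1}$. It follows that

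$$Z(k_{i+1})\supsetneq Z(k_i),\qquad P(k_{i+1})\subseteq P(k_i).$$

The affine set $\mathcal A(k_{i+1})$ omits $k_i$, so its dimension is lower than that of $\mathcal A(k_i)$. As $\mathcal K$ has dimension $m$, we get $I\le\min\{m,d_\gamma\}$. For $j\ge i$ we have $l_j\in P(k_i)$, so (7) gives (iii).

*The average.* For $i<I$, $k_i=(t_il_i+k_{i+1})/(1+t_i)$. Repeated substitution, ending with $k_I=l_I+\Delta_I$, gives positive weights summing to one such that

$$k=\sum_{i=0}^I\mu_il_i+\mu_I\Delta_I=\bar k+\mu_I\Delta_I.$$

Let $\sigma_j=\operatorname{sign}(B_j'k)$. Since $k_i\in P(k)$, the sign of $B_j'k_i$ is $\sigma_j$ whenever $j\notin Z(k_i)$. By the stopping rule,

$$\Gamma'\Delta_I=0,\qquad B_j'\Delta_I=0\ \text{ for }j\in Z(k_I),\qquad\sigma_jB_j'\Delta_I\ge0\ \text{ for all }j. \tag{8}$$

On $P(k)$, the bias equals the linear function $b(l)=M\sigma'B'l$. Hence $b(\bar k)=\sum_i\mu_ib(l_i)$, and $b(k)-b(\bar k)=\mu_IM\sigma'B'\Delta_I\ge0$. This proves (i).

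By (8), $l_i+\Delta_I\in P(k_i)$ for every $i$, so (7) gives $l_i'\Sigma\Delta_I\ge0$. Therefore $\bar k'\Sigma\Delta_I\ge0$, and $v(k)\ge v(\bar k)+\mu_I^2v(\Delta_I)$. This proves (ii). The last claim follows because criteria are strictly increasing. ∎

### A.2 Proof of Theorem 4.1

(i) List the $l_i$ in order of decreasing variance, and assign them consecutive subintervals of $(0,1)$ with lengths $\mu_i$. Let $b_u$ and $v_u$ be the bias and variance assigned to the point $u$. By Theorem 3.1,

$$b(k)\ge\int_0^1b_u\,du,\qquad v(k)\ge\sum_{i,j}\mu_i\mu_j\min\{v(l_i),v(l_j)\}=2\int_0^1uv_u\,du.$$

Consequently, for every $\tau>0$,

$$b(k)+\tau v(k)/2\ge\int_0^1(b_u+\tau uv_u)\,du\ge\int_0^1G_Q(\tau u)\,du=F_Q(\tau).$$

Enlarging $Q$ can only lower $F_Q$, which gives the second claim.

(ii) The rank condition requires $S$ to be a proper subset of $\{1,\dots,d\}$ with $b_i>0$ for $i\in S$. Let $j$ be the largest index outside $S$. Any $k$ feasible in (5) is supported on $\{1,\dots,j\}$ and has entries summing to one. Thus $k'\Sigma e_j=s_j^2$, and $v(k)=s_j^2+v(k-e_j)$. So $k_S=e_j$. Every $j$ arises in this way, from $S=\{j+1,\dots,d\}$.

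Let $j(t)$ be the smallest minimizer of $b_j+ts_j^2$. It is nondecreasing in $t$. The sensitivity $k=\tau^{-1}\int_0^\tau e_{j(t)}\,dt$ has

$$b(k)=\frac1\tau\int_0^\tau b_{j(t)}\,dt,\qquad v(k)=\frac2{\tau^2}\int_0^\tau ts_{j(t)}^2\,dt.$$

Hence $\min_{k\in\mathcal K}\{b(k)+\tau v(k)/2\}\le F_Q(\tau)$.

Let $\mathcal U$ be the set of pairs $(b,v)$ such that $b\ge b(k)$ and $v\ge v(k)$ for some $k\in\mathcal K$. It is convex, and it is closed because $v$ is coercive. A point $(b,s^2)\notin\mathcal U$ can be strictly separated from $\mathcal U$ by a linear function with nonnegative coefficients. Since $\mathcal U\subseteq\mathbb R_+^2$, both coefficients can be increased slightly without losing strict separation. Thus, for some $\tau>0$,

$$b+\tau s^2/2<\min_{k\in\mathcal K}\{b(k)+\tau v(k)/2\}\le F_Q(\tau),$$

and $(b,s)\notin\mathcal R(Q)$. ∎

### A.3 Proof of the equalities in Theorem 4.2

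If $L\ge1$ on $Q$, then each point of $Q$ is a point of $Q_L$ multiplied by a factor of at least one. Hence $G_Q\ge G_{Q_L}$, and

$$\mathcal R(Q)\subseteq\mathcal R_L. \tag{9}$$

Rescaling $H$ rescales every sensitivity. Given $k$, we may therefore assume that $\min_iL(l_i)=1$. Theorem 4.1(i) and (9) then give $L(k)\ge\kappa(L)$. This proves the guarantee for the algorithm, and the lower bound on the first infimum.

If we normalize $\min_S\chi(k_S)=1$ instead, then $(b(k),s(k))\in\mathcal R_\chi$ for every $k\in\mathcal K$. By (3) and (4), $\chi_0\ge\kappa_0$.

For sharpness, fix $\epsilon>0$. The set $Q_L$ is a compact curve on which the points with $s>0$ are dense. Choose a finite set $Q$ of such points so that every point of $Q_L$ is within $\epsilon$ of one of them in both $b$ and $s^2$. Since $L$ is strictly increasing, the points of $Q$ can be ordered as (6) requires. In this nested model, every selection estimator has $L=1$.

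By construction, $G_Q(t)\le G_{Q_L}(t)+\epsilon+t\epsilon$, and so $F_Q(\tau)\le F_{Q_L}(\tau)+\epsilon+\tau\epsilon/2$. It follows that $(b+\epsilon,s+\sqrt\epsilon)\in\mathcal R(Q)$ for every $(b,s)\in\mathcal R_L$. By Theorem 4.1(ii), some $k$ has $b(k)\le b+\epsilon$ and $s(k)\le s+\sqrt\epsilon$. Letting $\epsilon\to0$ proves the first equality.

For $L=\chi$, the same models satisfy

$$\rho(\delta)\le\min_{(b,s)\in\mathcal R_\chi}(b+\delta s)+\epsilon+\delta\sqrt\epsilon.$$

Integrating and letting $\epsilon\to0$ proves the second equality. ∎

## Appendix B Details of calculations

This appendix proves parts (i)–(iii) of Theorem 4.2. Multiplying the two coordinates of $Q$ by positive constants $\lambda_1,\lambda_2$ replaces $F_Q(\tau)$ by $\lambda_1F_Q(\tau\lambda_2^2/\lambda_1)$. It therefore rescales $\mathcal R(Q)$ in the same way. We use this fact without further comment.

### B.1 An explicit family

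In this subsection only, let $0\le a\le z$ be arbitrary, with $z>0$. Set

$$x_0=\tfrac12\big(z+\sqrt{z^2-a^2}\big),\qquad t_0=zx_0,\qquad s_0=a/(2t_0).$$

Then $t_0=x_0^2+a^2/4$ and $s_0\le1/z$. Let $Q_{a,z}$ be the curve

$$b=1-as\quad(0\le s\le s_0),\qquad\qquad b=t_0(z^{-2}-s^2)\quad(s_0\le s\le1/z).$$

The two pieces meet tangentially. Minimizing $b+ts^2$ along the curve gives

$$G_{Q_{a,z}}(t)=t/z^2\quad(t\le t_0),\qquad\qquad G_{Q_{a,z}}(t)=1-a^2/(4t)\quad(t\ge t_0). \tag{10}$$

**Lemma B.1.** *For $\tau\ge t_0$, define $x(\tau)=\{x_0^2+\tfrac12a^2\log(\tau/t_0)\}^{1/2}$ and*

$$b(\tau)=1-\frac{x(\tau)^2+a^2/4}{\tau},\qquad s(\tau)=\frac{x(\tau)}\tau.$$

*Then $\mathcal R(Q_{a,z})$ consists of the pairs that are at least as large, in both coordinates, as a point of this curve or its limit $(1,0)$. If $a>0$, the minimum of $b+\delta s$ over this set is*

$$\rho_{a,z}(\delta)=\begin{cases}\delta/z,&0\le\delta\le x_0,\\[2pt] 1-\dfrac{a^2}{4t_0}\exp\{-2(\delta^2-x_0^2)/a^2\},&\delta\ge x_0.\end{cases}$$

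*Proof.* Integrating (10) gives $F(\tau)=\tau/(2z^2)$ for $\tau\le t_0$, and $F(\tau)=1-\{x(\tau)^2/2+a^2/4\}/\tau$ for $\tau\ge t_0$. The function $F$ is concave because $G$ is. Its tangent at $\tau\ge t_0$ has intercept $b(\tau)$ and slope $s(\tau)^2/2$. Tangents lie above $F$, so the curve lies in $\mathcal R(Q_{a,z})$.

Conversely, take $(b,s)\in\mathcal R(Q_{a,z})$. The curve starts at $(0,1/z)$, which covers the case $s\ge1/z$. If $0<s<1/z$, choose $\tau$ with $s(\tau)=s$. Then $b\ge F(\tau)-\tau s^2/2=b(\tau)$. If $s=0$, then $b\ge\lim_{\tau\to\infty}F(\tau)=1$.

Along the curve, $b'=-\tau F''=-xs'$ and $s'\le0$. So $b+\delta s$ has derivative $(\delta-x)s'$. It is minimized at $t_0$ if $\delta\le x_0$. Otherwise it is minimized where $x(\tau)=\delta$, and its value there is $1-a^2/(4\tau)$. ∎

### B.2 Mean squared error and one-sided CIs

On the unit circle, $b+t(1-b^2)$ is concave in $b$, so its minimum is $\min\{t,1\}$. This is (10) with $(a,z)=(0,1)$. Lemma B.1 gives

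$$\mathcal R_{\operatorname{RMSE}}=\{(b,s)\in\mathbb R_+^2:b+s\ge1\}, \tag{11}$$

which proves (i).

After rescaling the coordinates, the one-sided criterion is $b+s$. Its unit level set is $Q_{1,1}$, and $\rho_{1,1}=\psi$. The constant is therefore $\psi(1)=1-\tfrac12e^{-3/2}$, which proves (ii).

### B.3 Two-sided 95% CIs

Here $a=1.644854$ and $z=1.959964$, so that $x_0=1.512879$, $t_0=2.965188$ and $s_0=0.277361$.

Let $\operatorname{cv}(u)=\chi(u,1)$. Differentiating $\Phi(\operatorname{cv}(u)-u)+\Phi(\operatorname{cv}(u)+u)=2-\alpha$ gives $\operatorname{cv}'(u)=\tanh(u\operatorname{cv}(u))$. Thus $\operatorname{cv}$ is convex, and so is $\chi(b,s)=s\operatorname{cv}(b/s)$.

We claim that, with $\lambda=1.0001$,

$$\lambda\mathcal R_\chi\subseteq\mathcal R(Q_{a,z})\subseteq\mathcal R_\chi. \tag{12}$$

The minimum in (10) is attained either at $(0,1/z)$ or on the line $b+as=1$. By (2), $\chi\ge1$ at these points. Hence $G_{Q_\chi}\le G_{Q_{a,z}}$, which gives the second inclusion.

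The curve $Q_{a,z}$ meets every ray in $\mathbb R_+^2$. For the first inclusion, it therefore suffices to show that $\chi\le\lambda$ on $Q_{a,z}$, since then $G_{\lambda Q_\chi}\ge G_{Q_{a,z}}$. On this curve $b$ is concave in $s$, so the curve lies below the broken line formed by its tangents at $s_0$, $(s_0+1/z)/2$ and $1/z$. The endpoints of the broken line are $(1,0)$ and $(0,1/z)$, where $\chi=1$. Its other two vertices, rounded up, are

$$(0.44804,\ 0.33558)\qquad\text{and}\qquad(0.17615,\ 0.45201).$$

At these points, the noncoverage probability $\Phi((b-\lambda)/s)+\Phi((-b-\lambda)/s)$ equals $0.04998$ and $0.0388$. Both are below $0.05$, so $\chi\le\lambda$ at all four vertices. Convexity and monotonicity of $\chi$ complete the proof of (12).

To bound $\kappa(\chi)$ from above, take $\tau=t_0e^{0.55}$ in Lemma B.1. This gives $(b,s)=(0.27828,0.33885)$, where $\chi<0.8374$.

To bound it from below, use the tangent to $\operatorname{cv}$ at $u=0.82$, where $\operatorname{cv}=2.46973$ and $\operatorname{cv}'=0.96576$. It gives $\chi(b,s)\ge0.9657(b+1.7372s)$. By (12),

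$$\kappa(\chi)\ge0.9657\,\rho_{a,z}(1.7372)/\lambda>0.8370.$$

Finally, (12) places $\kappa_0$ between $K/\lambda$ and $K$, where $K=\int_0^\infty\rho_{a,z}(\delta)\phi(\delta-a)\,d\delta$. With $\zeta=\sqrt{1+4/a^2}$, completing the square gives

$$K=\frac{a\{\Phi(x_0-a)-\alpha\}+\phi(a)-\phi(x_0-a)}z+\Phi(a-x_0)-\frac{a^2}{4t_0\zeta}\,e^{2x_0^2/a^2-2/\zeta^2}\,\Phi(a/\zeta-\zeta x_0).$$

The three terms are $0.18443$, $0.55250$ and $-0.03182$. Thus $K$ is within $0.00003$ of $0.70512$, which proves (iii). ∎

## Appendix C Other norms

For nonnegative weights $c_j$, let $b_c(k)=\sum_jc_j|B_j'k|$. This is the worst-case bias in the $\ell_\infty$ model with columns $c_jB_j$ and bound one. The selection estimators of that model are among those of the original model. So Theorem 4.1(i) and (9) give

$$L(b_c(k_S),s(k_S))\ge1\ \text{ for all }S\quad\Longrightarrow\quad(b_c(k),s(k))\in\mathcal R_L\ \text{ for all }k\in\mathcal K. \tag{13}$$

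### C.1 Proof of Theorem 4.3

*Upper bounds.* By convexity, an absolute norm is nondecreasing in each $|\gamma_j|$. The unit ball is therefore contained in $\prod_j[-r_j,r_j]$, which is contained in $A$ times the unit ball. With $c_j=Mr_j$, this gives

$$b(k)\le b_c(k)\le Ab(k)\qquad\text{for all }k\in\mathcal K. \tag{14}$$

Normalize $\min_S\operatorname{RMSE}(k_S)=1$. By (11), (13) and (14), every $k\in\mathcal K$ satisfies

$$1\le b_c(k)+s(k)\le Ab(k)+s(k)\le\sqrt{1+A^2}\,\operatorname{RMSE}(k).$$

Next normalize $\min_S\chi(k_S)=1$. By (2) and (14), the premise of (13) holds for $L=b+zs$. The minimum of $b+\delta zs$ over $\mathcal R_L$ is $\psi(\delta)$. Hence

$$A\chi(k)\ge b_c(k)+aAs(k)\ge\psi(aA/z).$$

*Lower bounds.* Take $M=1$ and $\eta\in(0,1)$, and let

$$Y_j=\theta+\gamma_j/r_j+W(\eta/j),\qquad j=1,\dots,d_\gamma.$$

As in Appendix A.2, every selection estimator is one of the $Y_j$. Each has worst-case bias one. By duality, there is a vector $y$ with $\sum_jr_jy_j=1$ and $\|y\|_*=1/A$. The estimator $\bar Y=\sum_jr_jy_jY_j$ has worst-case bias $1/A$, and its variance tends to zero with $\eta$. This proves the lower bound for CIs.

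Now add the observation $Y_0=\theta+W(1)$. The selection estimators are $Y_0,\dots,Y_{d_\gamma}$, and each has worst-case mean squared error at least one. That of $(Y_0+A^2\bar Y)/(1+A^2)$ tends to $1/(1+A^2)$ as $\eta\to0$.

*The refinement for $\ell_p$.* Let $p>1$, and let $q$ be its conjugate exponent. The span of $\{B'k:k\in\mathcal K\}$ has some dimension $N\le\min\{d_\gamma,m+1\}$. We may assume $N\ge1$, and ignore coordinates that vanish on this span. Write the span as the column space of a rank $N$ matrix with $N$ columns and nonzero rows $x_j'$.

By the theorem of Lewis (1978), in the form given by Cohen and Peng (2015), for any such matrix and $1\le q<\infty$ there are $w_j>0$ with $\sum_jw_j=N$ and

$$x_j'\Big(\sum_iw_i^{1-2/q}x_ix_i'\Big)^{-1}x_j=w_j^{2/q}\qquad\text{for all }j.$$

For $u$ in the span, put $\pi_j=w_j/N$, $f_j=|u_j|\pi_j^{-1/q}$ and $\bar f=\sum_j\pi_jf_j$. The Cauchy–Schwarz inequality gives $f_j^2\le N\sum_i\pi_if_i^2$, and so $\max_jf_j\le N\bar f$. Since $\|u\|_q^q=\sum_j\pi_jf_j^q$, this and Jensen's inequality yield

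$$\bar f\le\|u\|_q\le N^{1/p}\bar f=\sum_jw_j^{1/p}|u_j|.$$

Thus (14) holds with $c_j=Mw_j^{1/p}$ and $A$ replaced by $\min\{d_\gamma,m+1\}^{1/p}$. The upper bounds used only (14). The case $p=1$ follows by letting $p\downarrow1$, since $\|u\|_q/\|u\|_\infty\to1$ uniformly in $u\ne0$. ∎

### C.2 Proof of Proposition 4.1

Fix the true $\gamma$, and take $c_j=|\gamma_j|$. Every sign change of $\gamma$ satisfies the norm bound, so $b_c\le b$. By Theorem 4.2(i), there is a nonrandom $S$, depending on $\gamma$, such that

$$E(k_S'Y-H\theta)^2\le b_c(k_S)^2+v(k_S)\le2\operatorname{RMSE}(k^*)^2.$$

By the definition of $\hat S$ and Minkowski's inequality, $(k_{\hat S}-k^*)'Y$ has $L^2$ norm at most $(1+\sqrt2)\operatorname{RMSE}(k^*)$. A second application of Minkowski's inequality gives the first claim.

The CI contains $k^{*\prime}Y\pm\chi(k^*)$, so it is valid. If $a\ge1$, then (2) gives $\operatorname{RMSE}(k^*)\le\chi(k^*)$, and the bound on expected length follows. ∎

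## Appendix D Asymptotic coverage and efficiency

We prove Theorem 4.4. All limits are uniform over $\mathcal P_n$.

*Choice of $\eta_0$.* Suppose $\xi_n\to\xi$ in $\Xi$, and take feasible sensitivities along which $\chi$, or $b+\delta s$ with $\delta>0$, is bounded. These sensitivities are bounded, and each limit point is feasible at $\xi$. Hence $\min_k\chi(k)$ and $\rho(\delta)$ are lower semicontinuous in $\xi$. By Fatou's lemma, so are $\chi_0$ and $T$.

At each point of $\Xi$, Theorem 4.2 supplies a set $S$ with $\chi(k_S)\le T(\xi)$. By (5), on a neighborhood of that point, $\sigma_{\min}(\Gamma,B_S)$ is bounded away from zero and $\chi(k_S)\le T(\xi)+\epsilon/2$. A finite subcover gives an $\eta_0>0$ such that every $\xi\in\Xi$ has a set $S(\xi)$ with

$$\sigma_{\min}(\Gamma,B_{S(\xi)})\ge2\eta_0,\qquad\chi(k_{S(\xi)})\le T(\xi)+\epsilon/2.$$

*Length.* With probability tending to one, $S(\xi)$ is eligible in the definition of $\tilde S$, and $\sigma_{\min}(\hat\Gamma,B_{\tilde S})\ge\eta/2$. There are finitely many maps $\xi\mapsto k_S$. Each is bounded and uniformly continuous on the part of a small compact neighborhood of $\Xi$ where $\sigma_{\min}(\Gamma,B_S)\ge\eta/2$. Consistency of $\hat\xi$ and $\tilde\xi$, together with the definition of $\tilde S$, therefore gives

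$$\hat\chi\le\chi(k_{S(\xi)})+o_P(1).$$

This proves the bound on length.

*Coverage.* Let $\tilde k$ be $k_{\tilde S}$ evaluated at $\tilde\xi$. The same continuity gives $\hat k-\tilde k=o_P(1)$. With probability tending to one, $\tilde k$ is bounded and $s(\tilde k)$ is bounded away from zero. Since $\hat k'\hat\Gamma=-\hat H$, Assumption 4.1 yields

$$\sqrt n(\hat h-h(\theta))=\tilde k'B\gamma+\tilde k'U_n+o_P(1),\qquad U_n=\frac1{\sqrt{n-n_0}}\sum_{i>n_0}\{g(w_i,\theta)-E_Pg(w_i,\theta)\}.$$

The vector $U_n$ is independent of $\tilde k$. Conditionally on the pilot sample, Lyapunov's theorem shows that $\tilde k'U_n/s(\tilde k)$ converges uniformly to a standard normal. Finally, $|\tilde k'B\gamma|\le b(\tilde k)$ and $\hat\chi=\chi(b(\tilde k),s(\tilde k))+o_P(1)$. Coverage follows from the definition of $\chi$. ∎
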